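# A Short Proof of Local Convergence for a Family of Fifth and Sixth Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Sharma, Argyros, Parhi and Sunanda proved a local convergence theorem for the Behl–Martínez family in Banach spaces, under ω-continuity conditions on the first derivative and on a first order divided difference. We give a simpler proof, with the same hypotheses, radius, error bounds and uniqueness region. Every conclusion follows from one elementary estimate for a chord step. The argument also gives sharper error bounds, which are of order five when the conditions are of Lipschitz type. An integral equation illustrates the gain in the radius.

**Keywords:** Banach spaces; local convergence; divided difference; Fréchet derivative; chord method

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\mathscr D\subseteq X$ be convex, and let $F:\mathscr D\to Y$ be Fréchet differentiable. We are concerned with approximating a solution $x_*$ of

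$$F(x)=0. \tag{1}$$

The local theory of Newton's method and of the chord method for (1) is classical [1,2], and versions with majorant functions appear in [3,4]. Argyros and George [5,6] analyzed general classes of multi-step methods under Lipschitz-type conditions. Murugan et al. [7] obtained convergence orders for a class of methods from two derivatives only.

Behl and Martínez [8] introduced the family

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\alpha F'(x_n)^{-1}\big(F(x_n)+F(y_n)\big)-(1-\alpha)[y_n,x_n;F]^{-1}F(x_n),\\
x_{n+1}&=z_n-[y_n,z_n;F]^{-1}F(z_n).
\end{aligned}\tag{2}$$

Here $\alpha\in\mathbb R$, and $[\cdot,\cdot;F]:\mathscr D\times\mathscr D\to\mathscr L(X,Y)$ is a divided difference, so that $[u,v;F](u-v)=F(u)-F(v)$. Their analysis needs derivatives of high order. Argyros et al. [9, Theorem 1] found a convergence radius, error bounds and a uniqueness region from conditions on $F'$ and the divided difference alone. This is the theorem we prove again.

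The proof in [9], which is the only one we know, develops a separate error identity for each line of (2). It compares the last two lines with Newton steps. This requires estimating two differences of inverse operators, bounding $F$ at three points, and inverting $F'(z_n)$, which the method never uses. Uniqueness requires the inversion of one more operator.

The proof below needs none of these steps. It uses a single bound for the chord map $T_Lu=u-L^{-1}F(u)$. The first and third lines of (2) are chord steps, the second is an affine combination of two chord steps, and a solution of (1) is a fixed point of every chord map.

The chord bound is the standard estimate behind [1–4], and we include its proof. The affine combination is also known: Kou, Li and Wang [10] built the scalar form of the second line from the Potra–Pták and Newton–Steffensen methods. Our contribution is to show that these two facts already give the full theorem of [9]. The link is inequality (11), which says that wherever the Newton bound is contractive, the chord bounds are dominated by the error functions of [9].

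Section 2 contains the theorem and its proof. Section 3 records the sharper bounds that the argument yields, and Section 4 evaluates them on an example. The dynamical study in [9] is independent of the convergence theorem and is not considered here.

## 2. Convergence

We first recall the scalar functions of [9]. The functions

$$\omega_0:[0,\infty)\to[0,\infty),\qquad \omega,\omega_1:[0,R_0)\to[0,\infty),\qquad \omega_2:[0,R_0)^2\to[0,\infty)$$

are continuous and non-decreasing in each variable, with $R_0$ given in (a) below. For such a function $f$ of one variable, write

$$\bar f(t)=\int_0^1f(\theta t)\,d\theta=\int_0^1f((1-\theta)t)\,d\theta .$$

Then $\bar f$ is non-decreasing and $\bar f\le f$. Each formula below is considered on the interval, starting at $0$, where its arguments are admissible and the factors in its denominators are positive. We often omit the argument $t$ of $a,b,c,d$. Assume:

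**(a)** The function $a(t)=\omega_0(t)$ first takes the value $1$ at $R_0\in(0,\infty)$.

**(b)** The function $g_1(t)=\bar\omega(t)/(1-a)$ first takes the value $1$ at $r_1\in(0,R_0)$.

**(c)** The function $b(t)=\omega_2(g_1(t)t,t)$ first takes the value $1$ at $R_1\in(0,R_0)$.

**(d)** The function

$$g_2(t)=g_1(t)+\frac{|1-\alpha|\,(a+b)\,\bar\omega_1(t)}{(1-a)(1-b)}+\frac{|\alpha|\,\bar\omega_1(g_1(t)t)}{1-a}\,g_1(t)$$

first takes the value $1$ at $r_2\in(0,R_1)$.

**(e)** The functions $c(t)=\omega_0(g_2(t)t)$ and $d(t)=\omega_2(g_1(t)t,g_2(t)t)$ first take the value $1$ at $R_2,R_3\in(0,R_0)$, respectively.

**(f)** The function

$$g_3(t)=\left[g_1(g_2(t)t)+\frac{(c+d)\,\bar\omega_1(g_2(t)t)}{(1-c)(1-d)}\right]g_2(t)$$

first takes the value $1$ at $r_3\in(0,\min\{R_1,R_2,R_3\})$.

Set

$$r=\min\{r_1,r_2,r_3\}. \tag{3}$$

All these functions are non-decreasing, so

$$0\le a,\ b,\ c,\ d,\ g_1,\ g_2,\ g_3<1\quad\text{on }[0,r). \tag{4}$$

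Write $S(x_*,\rho)$ and $\overline S(x_*,\rho)$ for the open and closed balls with center $x_*$ and radius $\rho$. The hypotheses on $F$ are those of [9]:

**(H₁)** $F$ is differentiable with a divided difference $[\cdot,\cdot;F]$, $F(x_*)=0$, and $F'(x_*)^{-1}\in\mathscr L(Y,X)$.

**(H₂)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\omega_0(\|x-x_*\|)$ for all $x\in\mathscr D$.

**(H₃)** For all $x,y\in S_0=\mathscr D\cap S(x_*,R_0)$,

$$\begin{aligned}
\|F'(x_*)^{-1}(F'(y)-F'(x))\|&\le\omega(\|y-x\|),\\
\|F'(x_*)^{-1}F'(x)\|&\le\omega_1(\|x-x_*\|),\\
\|F'(x_*)^{-1}([y,x;F]-F'(x_*))\|&\le\omega_2(\|y-x_*\|,\|x-x_*\|).
\end{aligned}$$

**(H₄)** $\overline S(x_*,r)\subset\mathscr D$.

**(H₅)** $\bar\omega_0(r_4)<1$ for some $r_4\ge r$. Set $S_1=\mathscr D\cap S(x_*,r_4)$.

**Theorem 1** ([9, Theorem 1]). *Assume (a)–(f) and (H₁)–(H₅), and let $x_0\in S(x_*,r)\setminus\{x_*\}$. Then the iterates (2) are well defined, stay in $S(x_*,r)$ and converge to $x_*$. With $t_n=\|x_n-x_*\|$, they satisfy*

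$$\|y_n-x_*\|\le g_1(t_n)t_n\le t_n<r, \tag{5}$$

$$\|z_n-x_*\|\le g_2(t_n)t_n\le t_n, \tag{6}$$

$$\|x_{n+1}-x_*\|\le g_3(t_n)t_n\le t_n \tag{7}$$

*for all $n\ge0$. Moreover, $x_*$ is the only solution of (1) in $S_1$.*

**Proof.** Translate $x_*$ to the origin, and multiply $F$ and its divided difference by $F'(x_*)^{-1}$. This preserves the method and the hypotheses, so we may assume $x_*=0$, $Y=X$ and $F'(0)=I$. The second inequality of (H₃) at $x=0$ gives $\omega_1(0)\ge1$, and hence $\bar\omega_1\ge1$.

*The chord estimate.* Let $u\in\mathscr D$ and $\|L-I\|\le\lambda<1$. By the Neumann series, $L$ is invertible and $\|L^{-1}\|\le1/(1-\lambda)$. Put

$$T_Lu=u-L^{-1}F(u)=L^{-1}(Lu-F(u)).$$

Suppose that $\|L-F'(\theta u)\|\le\varphi(\theta)$ on $[0,1]$, with $\varphi$ continuous. The map $\theta\mapsto\theta Lu-F(\theta u)$ vanishes at $0$, and its derivative has norm at most $\varphi(\theta)\|u\|$. The mean value inequality therefore gives

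$$\|T_Lu\|\le\frac{\|u\|}{1-\lambda}\int_0^1\varphi(\theta)\,d\theta. \tag{8}$$

For $u\in S_0$, (H₂) allows $\varphi(\theta)=\lambda+\omega_0(\theta\|u\|)$, and (H₃) allows $\varphi(\theta)=\lambda+\omega(\theta\|u\|)$. Thus

$$\|T_Lu\|\le\frac{\lambda+\mu(\|u\|)}{1-\lambda}\,\|u\|,\qquad\text{where }\mu=\min\{\bar\omega_0,\bar\omega\}. \tag{9}$$

*One iteration.* Let $t=\|x\|<r$. The step of (2) from $x$ to the next iterate $x^+$ reads

$$y=T_{F'(x)}\,x,\qquad z=\alpha\,T_{F'(x)}\,y+(1-\alpha)\,T_{[y,x;F]}\,x,\qquad x^+=T_{[y,z;F]}\,z. \tag{10}$$

We treat these in order, noting that every point of norm at most $t$ lies in $S_0$. Since $\bar\omega_0(t)\le a$ and $\bar\omega(t)=(1-a)g_1(t)$, (4) gives

$$\mu(t)\le\min\{a,\,1-a\}. \tag{11}$$

First, $\|F'(x)-I\|\le a<1$. So $y$ exists, and (8) with $\varphi(\theta)=\omega((1-\theta)t)$ gives $\|y\|\le g_1(t)t\le t$.

It follows that $\|[y,x;F]-I\|\le b<1$. So $z$ exists, and (9) and (11) give

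$$\|z\|\le|\alpha|\,\frac{a+(1-a)}{1-a}\,g_1(t)t+|1-\alpha|\,\frac{b+a}{1-b}\,t\le g_2(t)t\le t. \tag{12}$$

In turn, $\|[y,z;F]-I\|\le d<1$ and $\mu(\|z\|)\le c$. So $x^+$ exists, and (9) gives

$$\|x^+\|\le\frac{d+c}{1-d}\,g_2(t)t\le g_3(t)t\le t. \tag{13}$$

The comparisons with $g_2$ and $g_3$ hold term by term, because $\bar\omega_1$, $1/(1-a)$ and $1/(1-c)$ are all at least $1$.

*Convergence.* By induction, all iterates exist and satisfy (5)–(7). Since $g_3$ is non-decreasing, $t_n\le g_3(t_0)^n\,t_0\to0$.

*Uniqueness.* If $u\in S_1$ and $F(u)=0$, then $u=T_Iu$. Estimate (8) with $\lambda=0$ and $\varphi(\theta)=\omega_0(\theta r_4)$ gives $\|u\|\le\bar\omega_0(r_4)\|u\|$. Hence $u=0$ by (H₅). □

## 3. Sharper Error Bounds for the Family (2)

The proof used $\omega_1$ only through the inequality $\bar\omega_1\ge1$, so this function can be removed from the analysis. Define

$$h_2(t)=\left[|\alpha|\,\frac{a+\mu(g_1(t)t)}{1-a}+|1-\alpha|\,\frac{b+\mu(g_1(t)t)}{1-b}\right]g_1(t),$$

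$$p(t)=\omega_2(g_1(t)t,h_2(t)t),\qquad h_3(t)=\frac{p(t)+\mu(h_2(t)t)}{1-p(t)}\,h_2(t).$$

**Theorem 2.** *Assume (a), (H₁), (H₂), and the first and third inequalities of (H₃). Let $\rho\in(0,R_0)$ satisfy $S(x_*,\rho)\subset\mathscr D$. Suppose that $g_1(\rho)$, $b(\rho)$, $h_2(\rho)$ and $h_3(\rho)$, evaluated in this order, are less than $1$. Then, for every $x_0\in S(x_*,\rho)$:*

1. *The iterates (2) are well defined and converge to $x_*$, and (5)–(7) hold with $h_2,h_3,\rho$ in place of $g_2,g_3,r$.*
2. *If also $\omega_0(t),\omega(t)\le Kt$ and $\omega_2(s,t)\le K(s+t)$ for some $K$ and all $s,t\in[0,\rho]$, then $t_{n+1}\le Ct_n^5$, with $C$ independent of $n$ and $x_0$.*

*Under the hypotheses of Theorem 1, we have $h_2\le g_2$ and $h_3\le g_3$ on $[0,r)$, so every $\rho\in(0,r)$ is admissible.*

**Proof.** Normalize as before. By monotonicity, $a,g_1,b,h_2,h_3<1$ and $p\le b$ on $[0,\rho]$. Let $t=\|x\|<\rho$. Estimate (8) again gives $\|y\|\le g_1(t)t$, so $B=[y,x;F]$ satisfies $\|B-I\|\le b$. The identity $B(y-x)=F(y)-F(x)$ says that $T_Bx=T_By$. Hence

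$$z=\alpha\,T_{F'(x)}\,y+(1-\alpha)\,T_B\,y,$$

and (9) gives $\|z\|\le h_2(t)t$. One more use of (9), with $\lambda=p(t)$, gives $\|x^+\|\le h_3(t)t$. Part 1 follows by induction.

For part 2, all denominators are bounded away from zero on $[0,\rho]$. We obtain successively $a,\mu,g_1,b=O(t)$, then $h_2=O(t^2)$, then $p=O(t^2)$, and finally $h_3=O(t^4)$.

Under the hypotheses of Theorem 1, (11) and $g_1<1$ give $h_2\le g_2$ on $[0,r)$, as in (12). Therefore $p\le d$ and $\mu(h_2(t)t)\le c$, and $h_3\le g_3$ follows as in (13). □

For comparison, if $\omega(t)=Kt$ with $K>0$, then $g_3(t)\ge g_1(g_1(t)t)\,g_1(t)\ge(Kt/2)^3$. In that case the original bound (7) certifies order at most four.

## 4. Numerical Example

**Example 1** ([9, Example 3]). On $X=Y=C[0,1]$, let

$$F(x)(s)=x(s)-\frac12\int_0^1G(s,\tau)\,x(\tau)^2\,d\tau,\qquad G(s,\tau)=\min\{s,\tau\}-s\tau,$$

with $x_*=0$ and $[x,y;F]=F'((x+y)/2)$. We take $\mathscr D=X$, so that all the balls below lie in the domain. Since $F'(0)=I$ and $\int_0^1G(s,\tau)\,d\tau\le1/8$, we may use

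$$\omega_0(t)=\omega(t)=\frac t8,\qquad \omega_2(s,t)=\frac{s+t}{16}.$$

Then $R_0=8$ and $\mu(t)=t/16$.

At $\rho=4$ we have $a=g_1=1/2$, $b=3/8$ and

$$h_2=\tfrac58|\alpha|+\tfrac25|1-\alpha|,$$

which is less than $1$ for $-1/2\le\alpha\le1$. For $\alpha=-1$, take $\rho=32/9$. Then $a=4/9$, $g_1=2/5$, $b=14/45$ and

$$h_2=\tfrac25\left(\tfrac{24}{25}+\tfrac{36}{31}\right)<1.$$

In both cases $p(\rho)\le3/8$ and $\mu(\rho)\le1/4$, so $h_3(\rho)\le h_2(\rho)<1$ and Theorem 2 applies. Table 1 compares these radii, which have not been optimized, with those reported in [9] for the same $\omega_0,\omega,\omega_2$ and $\omega_1=2$.

**Table 1.** Radii of convergence in Example 1.

| $\alpha$ | $-1$ | $-0.5$ | $0$ | $0.75$ | $1$ |
|---|---|---|---|---|---|
| $r$ from [9, Table 3] | 0.877 | 1.129 | 1.594 | 2.063 | 2.328 |
| $\rho$ from Theorem 2 | $32/9$ | 4 | 4 | 4 | 4 |
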